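\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mb}{\mathbf}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title[Exact convergence rate for quaternion matrices]{The exact convergence rate of the expected spectral distribution of nondegenerate quaternion self-dual Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider quaternion self-dual Hermitian matrices with independent centred entries and unit off-diagonal variances. We assume that the fourth powers of the off-diagonal entries and the squares of the diagonal entries are uniformly integrable, and that the off-diagonal entries stay uniformly away from all real two-dimensional subspaces in mean square. We find the term of order $n^{-1}$ in the expected spectral distribution function, uniformly on the real line. Hence its Kolmogorov distance to the semicircular law is of exact order $n^{-1}$, with an explicit coefficient, which is asymptotically smallest for the GSE. The theorem also covers real matrices and nondegenerate complex ones. If these moments are only bounded and nondegeneracy is dropped, we obtain the rates $O(n^{-1}\log n)$ for the expected spectral distribution and $O_{a.s.}(n^{-1+\eta})$ for the spectral distribution itself.
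\end{abstract}
\maketitle

\section{Introduction and Main results}
The spectral analysis of large random matrices grew out of Wigner's model for the energy levels of heavy nuclei. Depending on the behaviour of the system under time reversal, the model is a real symmetric, a complex Hermitian or a quaternion self-dual Hermitian matrix. These cases are labelled by $\beta=1,2,4$. In each of them the spectrum follows the semicircular law, and it is natural to ask for the size of the error.

We first recall the quaternion notation. Put
$$\mb i_1=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\quad
\mb i_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\mb i_3=\begin{pmatrix}0&i\\i&0\end{pmatrix}.$$
Let $\mathbb F_\beta$ be the real span of the first $\beta$ of the matrices $\mb I_2,\mb i_1,\mb i_2,\mb i_3$. Then $\mathbb F_4$ is the algebra of quaternions, and $\mathbb F_1,\mathbb F_2$ are copies of $\mathbb R,\mathbb C$. With $\tau=\frac12\tr$, the Euclidean inner product on $\mathbb F_4$ is $\tau(a^*b)$, and the corresponding norm is the operator norm $\|a\|$. A quaternion self-dual Hermitian matrix is an $n\times n$ array of quaternions with $y_{kj}=y_{jk}^*$. Its empirical spectral distribution (ESD) $F_n$ is that of the resulting $2n\times2n$ Hermitian matrix. For entries in $\mathbb F_1$ or $\mathbb F_2$ this is the usual ESD of a real or complex $n\times n$ matrix. We write $F$ for the distribution function with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$, and $\|f\|_d=\sup_x|f(x)|$.

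The study of convergence rates through Stieltjes transforms goes back to Bai \cite{Bai}. For Wigner matrices, G\"otze and Tikhomirov \cite{GT} reached $\|\E F_n-F\|_d=O(n^{-1})$, and moments of order $4+\epsilon$ suffice for this \cite{GT2,GNTT}. Under bounded fourth moments, G\"otze, Naumov and Tikhomirov \cite{GNT} obtained $\|F_n-F\|_d=O(n^{-1}\log^{12}n)$ with high probability. For entries with subexponential tails, Bourgade, Lopatto and Zeitouni \cite{BLZ} found the size of the maximum of $|F_n-F|$ in the bulk. For quaternion matrices, the semicircular law was proved by Yin, Bai and Hu \cite{YBH}. Under sixth moments, Yin and Bai \cite{YB} obtained the rate $O(n^{-1/2})$ for $\E F_n$, and the rates $O_p(n^{-2/5})$ and $O_{a.s.}(n^{-2/5+\eta})$ for $F_n$.

The correction of order $n^{-1}$ to the semicircular law is classical when it is tested against smooth functions \cite{KKP,BY}. The results closest to ours concern the bulk of the spectrum. Edelman, Guionnet and P\'ech\'e \cite{EGP} expanded the quantiles of $\E F_n$ for complex matrices with a Gaussian component. Landon and Sosoe \cite{LS} computed the mean of a bulk eigenvalue up to $o(n^{-1})$, for real and complex matrices with identically distributed entries having all moments. To identify the coefficient in $\|\E F_n-F\|_d$ one needs an expansion that is uniform through the edges. We prove such an expansion in all three classes. As far as we know it is new also for real Wigner matrices.

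The expansion has two parts. Put $\alpha=2/\beta-1$, $J(t)=\int_t^\infty\Ai(x)dx$ and
\begin{gather*}
N_2(t)=\tfrac23t^2\Ai(t)^2-\tfrac23t\Ai'(t)^2-\tfrac13\Ai(t)\Ai'(t),\\
N_1(t)=N_2(t)+\tfrac12J(t)-\tfrac14J(t)^2,\qquad
N_4(t)=\tfrac12N_2(2^{2/3}t)-\tfrac18J(2^{2/3}t)^2 .
\end{gather*}
The edge correction and its maximum are
$$\cE_\beta(t)=N_\beta(t)-\frac2{3\pi}\max(-t,0)^{3/2},\qquad c_\beta=\|\cE_\beta\|_d.$$
The standard asymptotics of the Airy function give $\cE_\beta(+\infty)=0$ and $\cE_\beta(-\infty)=\alpha/4$. So $c_\beta$ is finite, $c_1\ge1/4$, $c_2\ge N_2(0)>0$ and $c_4\ge1/8$.

The bulk correction depends on the entries. Let $V_\beta$ be the real span of $\cI_\beta$, where $\cI_1=\emptyset$, $\cI_2=\{\mb i_2,\mb i_3\}$ and $\cI_4=\{\mb i_1,\mb i_2,\mb i_3\}$. For a $2\times2$ matrix $a$ put $R_{jk}a=\E\, y_{jk}ay_{jk}^*$ if $j\ne k$, and $R_{jj}=0$. These maps preserve $V_\beta$. Let $\cR$ be the operator on $V_\beta^n$ with blocks $n^{-1}R_{jk}$. It vanishes if the $\beta$ real coordinates of each off-diagonal entry are uncorrelated and have equal variances. Put
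$$\sigma_n^2=\frac1n\sum_j\E\|y_{jj}\|^2,\qquad \mu_n=\frac1{n^2}\sum_{j\ne k}\E\|y_{jk}\|^4 .$$
For $x=-2\cos\theta$ with $0\le\theta\le\pi$, define
\begin{align*}
\Psi_n(x)={}&\frac{\alpha}{2\pi}\Big(\frac\pi2-\theta\Big)+\frac{\sigma_n^2-2/\beta}{2\pi}\sin2\theta
+\frac{\mu_n-1-2/\beta}{4\pi}\sin4\theta\\
&+\frac1{4\pi}\sum_{k\ge3}\frac{\tr\cR^k}{k}\sin2k\theta ,
\end{align*}
and set $\Psi_n(x)=\mp\alpha/4$ for $\pm x>2$. Our main theorem is the following.

\begin{thm}\label{main}
Let $\beta\in\{1,2,4\}$ and $\mb S_n=n^{-1/2}(y_{jk})_{n\times n}$, where $y_{jk}=y_{kj}^*\in\mathbb F_\beta$. Assume that the $y_{jk}$, $j\le k$, are independent, with laws that may depend on $j,k,n$, and that for some constants $M\ge1$ and $0<\delta<1/2$:
\begin{itemize}
\item[(i)] $\E y_{jk}=0$ for $j\le k$, and $\E\|y_{jk}\|^2=1$ for $j<k$;
\item[(ii)] $\E\|y_{jk}\|^4\le M$ for $j<k$, and $\E\|y_{jj}\|^2\le M$;
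\item[(iii)] the variables $\|y_{jk}\|^4$ $(j<k)$ and $\|y_{jj}\|^2$ are uniformly integrable over $j,k,n$;
\item[(iv)] $\E\dist(y_{jk},\mathcal L)^2\ge\delta$ for $j<k$ and every real linear subspace $\mathcal L\subset\mathbb F_\beta$ of dimension at most $\beta/2$.
\end{itemize}
Let $F_n$ be the ESD of $\mb S_n$. Then, uniformly in $x\in\mathbb R$,
\begin{equation}\label{expansion}
\begin{split}
n\big(\E F_n(x)-F(x)\big)={}&\Psi_n(x)+\cE_\beta\big(-n^{2/3}(x+2)\big)\\
&-\cE_\beta\big(n^{2/3}(x-2)\big)+o(1).
\end{split}
\end{equation}
Consequently
\begin{equation}\label{constant}
n\|\E F_n-F\|_d=\max\{c_\beta,\|\Psi_n\|_d\}+o(1).
\end{equation}
\end{thm}

\begin{remark}
The functions $\Psi_n$ are uniformly bounded (Lemma \ref{algebra}), so the distance is of exact order $n^{-1}$. For the GOE, GUE and GSE we have $\sigma_n^2=2/\beta$, $\mu_n\to1+2/\beta$ and $\cR=0$. Hence $n\|\E F_n-F\|_d\to c_\beta$ for them, and no ensemble satisfying (i)--(iv) with the same $\beta$ does asymptotically better.
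\end{remark}

\begin{remark}
The hypotheses of \cite{YB} imply (i)--(iii). For one fixed off-diagonal law and one fixed diagonal law, (ii) and (iii) only say that the moments appearing in $\Psi_n$ are finite. Condition (iv) is not assumed in \cite{YB}. It is automatic for $\beta=1$, and means $\|\E y_{jk}^2\|\le1-2\delta$ for $\beta=2$. For $\beta=4$ it says that the two smallest eigenvalues of the covariance matrix of $y_{jk}$ have sum at least $\delta$; the four coordinates may be dependent. Some such condition is needed, since a real matrix is also a quaternion matrix and $\cE_1\ne\cE_4$.
\end{remark}

Without (iii) and (iv) we do not obtain the exact order. The estimates behind Theorem \ref{main} still improve all three rates of \cite{YB}, under weaker hypotheses than those made there.

\begin{thm}\label{general}
Let $\mb S_n$ be as in Theorem \ref{main}, but assume only {\rm(i)} and {\rm(ii)}. Then for every $\eta>0$,
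$$\|\E F_n-F\|_d=O(n^{-1}\log n),\qquad \|F_n-F\|_d=O_{a.s.}(n^{-1+\eta}).$$
\end{thm}

Both theorems will be deduced from their truncated form.

\begin{thm}\label{truncated}
Let $\mb W_n=(h_{jk})=n^{-1/2}(y_{jk})$ satisfy the hypotheses of Theorem \ref{general}, and suppose that $\|h_{jk}\|\le\varepsilon_n$ for all $j,k$, where $\varepsilon_n\to0$. Then the conclusions of Theorem \ref{general} hold for $\mb W_n$. If {\rm(iv)} also holds, then so do \eqref{expansion} and \eqref{constant}.
\end{thm}

We write $\E F_n(x)-F(x)$ as an integral of the mean Stieltjes transform along a vertical line. Heights of order one and the intermediate heights together produce $\Psi_n$. Heights comparable with the eigenvalue spacing are treated through limiting loop equations. This last step follows an idea of Bourgade and Huang \cite{BH}, who proved that these equations characterize the Sine$_\beta$ and Airy$_\beta$ processes for rational $\beta$. We need only the first moment, and give a direct proof of that case. The recursive moment estimate follows the method of \cite{LeS,HKR,BMP}, and the continuity argument for resolvent entries is the standard one \cite{BK}. General covariances are handled by a bound for two resolvents separated by a traceless matrix, an effect known from the work of Cipolloni, Erd\H os and Schr\"oder \cite{CES}.

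\section{Main tools and some lemmas}
Unless stated otherwise, $\mb W_n$ is as in Theorem \ref{truncated}, and (iv) is not assumed. We may suppose $\varepsilon_n\ge1/\log n$. Constants $C,c>0$ may change from line to line, and $n$ is large in terms of all fixed parameters. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in the indices and spectral parameters. For a matrix we put $|X|^2=\tau(X^*X)$, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

Let $G(z)=(\mb W_n-z)^{-1}$, with $2\times2$ blocks $G_{jk}$, and let $s_n=n^{-1}\tau(G)$. A superscript $T$ means that the block rows and columns in $T$ are removed, the factor $n^{-1}$ being kept. We write $(j)$ for $\{j\}$ and $Tj$ for $T\cup\{j\}$, and sums omit removed indices. Let $s$ be the Stieltjes transform of $F$. For $z=u+iv$ put
\begin{gather*}
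\Lambda=s_n-s,\qquad q=z+2s=\sqrt{z^2-4},\qquad\rho=|q|,\qquad\bar v=\min(v,1),\\
\cD=\{z:\ v>0,\ |u|\le2+v\},\qquad \cD_n=\{z\in\cD:\ nv\rho\ge1\}.
\end{gather*}
Given a fixed $\kappa\ge3$, we call $w$ \emph{comparable} with $z\in\cD_n$ if $w$ or $\bar w$ lies in $\cD_n$, $|w-z|\le\kappa v$ and $|\Im w|\ge v/\kappa$. Then $|\lambda-w|/|\lambda-z|$ is bounded above and below for real $\lambda$.

\subsection{Some auxiliary lemmas: Part I}
This part collects known or elementary facts.

Let $a^\#=2\tau(a)\mb I_2-a$ be the adjugate of a $2\times2$ matrix. It reverses products, preserves $\tau$, and equals $a^*$ for quaternions. The map $(X_{jk})\mapsto(X_{kj}^\#)$ also reverses products. It fixes $\mb W_n-z$, and hence $G$. This gives the first assertion below, which is due to \cite{YBH}. The others are the Ward and Schur complement identities.

\begin{lemma}\label{resolvent}
We have $G_{jk}^\#=G_{kj}$, and so $G_{jj}=g_j\mb I_2$ with $g_j\in\mathbb C$. Moreover,
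\begin{gather}
(GG^*)_{jj}=(G^*G)_{jj}=v^{-1}\Im g_j\,\mb I_2,\label{ward}\\
\frac1{g_j}=-z-s_n^{(j)}-\epsilon_j,\qquad
\epsilon_j=\sum_{k,l}\tau(h_{jk}G^{(j)}_{kl}h_{lj})-s_n^{(j)}-\tau(h_{jj}),\label{schur}\\
G_{jl}=-g_j\sum_kh_{jk}G^{(j)}_{kl},\qquad
G^{(j)}_{kl}=G_{kl}-\frac{G_{kj}G_{jl}}{g_j}\qquad(k,l\ne j).\label{minor}
\end{gather}
In particular $n(s_n-s_n^{(j)})=g_j'/g_j$, which has modulus at most $1/v$. The same identities hold for $G^T$.
\end{lemma}

If $X$ is independent of the $j$th row, expanding the square and using (i) and (ii) gives
\begin{equation}\label{quadratic}
\E\Big|\sum_{k,l\ne j}h_{jk}X_{kl}h_{lj}-\frac1n\sum_{k\ne j}R_{jk}X_{kk}\Big|^2\le\frac C{n^2}\E|X|^2 .
\end{equation}

\begin{lemma}[Compare \cite{CMS}]\label{semi}
For $v>0$ we have $|s|\le1$, $\Im s\le\rho/2$, $1-s^2=-sq$, $s'=s^2/(1-s^2)$ and $v/\rho\le\bar v^{1/2}$. On $\cD_n$ we have $v\ge1/(4n)$ and $\rho\ge n^{-1/3}$. If $z\in\cD$ and $\Im m\ge0$, then
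\begin{equation}\label{stable}
|1+zm+m^2|\ge c\,|m-s|\,(\rho+|m-s|).
\end{equation}
\end{lemma}
\begin{proof}
The first two sentences follow from $s^2+zs+1=0$ and $\max(v,v^2)\le\rho^2\le|z|^2+4$. Next, $1+zm+m^2=(m-s)(m-s+q)$. On $\cD$ we have $\arg q\in[\pi/8,7\pi/8]$, so $\Im(m-s+q)\ge\Im q/2\ge\rho/6$. It follows that $|m-s|\le7|m-s+q|$ as well.
\end{proof}

\begin{lemma}[Theorem A.43 and Lemma B.22 in \cite{BS}]\label{rank}
If two Hermitian matrices of order $2n$ differ by a matrix of rank $r$, their ESDs differ by at most $r/(2n)$, and their Stieltjes transforms by at most $\pi r/(2n|\Im z|)$.
\end{lemma}

\begin{lemma}[Freedman \cite{Fr}]\label{freedman}
Let $X$ be a finite sum of real martingale differences bounded by $b$, and let $\langle X\rangle$ be the sum of their conditional variances. For $t,\sigma>0$,
$$\PP(|X|\ge t,\ \langle X\rangle\le\sigma^2)\le2\big(e\sigma^2/(bt)\big)^{t/b}.$$
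\end{lemma}
For fixed $t$, $b=C\varepsilon_n$ and $\sigma^2=Cn^{-c}$, this bound is $O(n^{-D})$ for every $D$.

\begin{lemma}[See \cite{Don}]\label{herglotz}
A holomorphic function $f$ on $\mathbb C^+$ with $\Im f\ge0$ satisfies $\Im f(\zeta)=b\Im\zeta+\int\Im(t-\zeta)^{-1}\nu(dt)$ for a unique $b\ge0$ and measure $\nu$, and $|f(\zeta)|\le C|\zeta|^2$ for $\Im\zeta\ge1$. If such functions $f_n$ converge on a nonempty open set, they converge on $\mathbb C^+$ to such a function $f$. In that case $\nu_n\to\nu$ vaguely and $\sup_n\int(1+t^2)^{-1}\nu_n(dt)<\infty$.
\end{lemma}

\begin{lemma}[Theorem 1.1 and (1.13) in \cite{DG}]\label{gauss}
Consider the Gaussian ensemble, in which the off-diagonal $y_{jk}$ have $\beta$ independent $N(0,1/\beta)$ coordinates and the $y_{jj}$ are $N(0,2/\beta)$. For each real $t$, as $n\to\infty$ through even integers,
$$n\big(1-\E F_n(2+tn^{-2/3})\big)\to N_\beta(t).$$
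\end{lemma}
The cited theorem gives the limit of the rescaled eigenvalue density with an error $o(1)e^{-ct}$ on right half-lines. Lemma \ref{gauss} is its integrated form.

\subsection{Some auxiliary lemmas: Part II}

\begin{lemma}\label{algebra}
Let $\Pi$ be the orthogonal projection onto the complex span of $\cI_\beta$. Then $\Pi R_{jk}=R_{jk}\Pi$. For $y\in\mathbb F_\beta$,
\begin{equation}\label{fierz}
\begin{split}
\tau(yG_{kj}(z))\,\tau(yG_{kj}(w))={}&\frac{\|y\|^2}\beta\tau\big(G_{kj}(z)G_{jk}(w)\big)\\
&+\frac14\sum_{\mb e\in\cI_\beta}\tau\big(\mb e^*G_{kj}(z)\,y\mb ey^*\,G_{jk}(w)\big).
\end{split}
\end{equation}
Under {\rm(i)} and {\rm(iv)}, each $R_{jk}$ has norm at most $1-2\delta$ on $V_\beta$, and $|\tr\cR^k|\le3(1-2\delta)^{k-2}$ for $k\ge2$.
\end{lemma}
\begin{proof}
Of the four basis elements $\mb I_2,\mb i_1,\mb i_2,\mb i_3$, the $4/\beta$ outside $\cI_\beta$ commute with $\mathbb F_\beta$, and hence with the blocks of $G$. For $\|y\|=1$ the map $a\mapsto yay^*$ is orthogonal and fixes them, so it commutes with $\Pi$. Summing over all four basis elements gives $\sum_{\mb e}\tau(\mb e^*a\mb eb)=4\tau(a)\tau(b)$. With $a=G_{kj}(z)y$ and $b=y^*G_{jk}(w)$ this is \eqref{fierz}.

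If $\beta=2$, then $R_{jk}a=(\E y_{jk}^2)a$ on $V_2$, and $\|\E y_{jk}^2\|$ is the maximum of $1-2\E\dist(y_{jk},\mathcal L)^2$ over lines $\mathcal L$. If $\beta=4$ and $a,b\in V_4$ are unit vectors, then $y\mapsto b^*ya$ is an orthogonal involution of trace zero. It is thus the reflection in a plane $\mathcal L$, and $\tau(b^*yay^*)=\|y\|^2-2\dist(y,\mathcal L)^2$. This proves the norm bound. Finally $\cR$ is symmetric, $\|\cR\|\le1-2\delta$ and $\tr\cR^2\le3$.
\end{proof}

\begin{lemma}\label{truncation}
Let $\mb S_n$ satisfy the hypotheses of Theorem \ref{general}. It can be coupled with a matrix $\mb W_n$ as in Theorem \ref{truncated} so that their ESDs satisfy $n\|F_n^s-F_n^w\|_d\le2Z_n$, where $Z_n$ is a sum of independent indicators and $\E Z_n=O(\log n)$. Under {\rm(iii)} and {\rm(iv)} we can arrange that $\E Z_n\to0$, that $\mb W_n$ satisfies {\rm(iv)} with $\delta/2$, and that the two functions $\Psi_n$ differ by $o(1)$ uniformly.
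\end{lemma}
\begin{proof}
Let $y=y_{jk}$, and put $m=4$ if $j<k$ and $m=2$ if $j=k$. Let $\lambda=\varepsilon\sqrt n$ with $(\log n)^{-1}\le\varepsilon\le1$. Choose $t\in(0,M]$ with $\E\|y\|^mI(\|y\|>\lambda)\le t$ for all entries. Put
$$p=t\lambda^{-m},\qquad \xi=yI(\|y\|\le\lambda),\qquad d=\E\|y\|^2I(\|y\|>\lambda).$$
Then $\PP(\xi\ne y)\le p$, $d\le p\lambda^2$ and $\|\E\xi\|^2\le pd$. So for $a=-(1-p)\E\xi/p$ there is a real $b$ with
$$\|a\|^2+b^2=\E\|y\|^2+(1-p)d/p.$$
Using independent randomization, replace $y$ by $x$, which equals $\xi$ with probability $1-p$ and $a\pm b\mb I_2$ with probability $p/2$ each. Then
$$\E x=0,\qquad\E\|x\|^2=\E\|y\|^2,\qquad\|x\|\le2\lambda,\qquad\PP(x\ne y)\le2p.$$
Off the diagonal, the fourth moment changes by $O(t)$ and the covariance matrix by $O(t\lambda^{-2})$. The number $Z_n$ of changed entries with $j\le k$ has mean at most $3t\varepsilon^{-4}$, and Lemma \ref{rank} gives the bound on the ESDs.

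For the first assertion take $t=M$ and $\varepsilon=(\log n)^{-1/4}$. Under (iii), let $\varepsilon\to0$ so slowly that $t$ can be chosen with $t\varepsilon^{-4}\to0$. Then $\mu_n$ and each $\tr\cR^k$, $k\ge3$, change by $o(1)$, and Lemma \ref{algebra} controls the tail of the series in $\Psi_n$.
\end{proof}

\begin{lemma}\label{entry}
{\rm(a)} Fix $\epsilon>0$. If $|T|\le\sqrt n$, $z\in\cD$ and $v\ge n^{-0.99}$, then w.o.p.
$$\max_{j,k}\|G^T_{jk}-\delta_{jk}s\mb I_2\|\le\epsilon.$$
{\rm(b)} Let $z\in\cD_n$ and $\Gamma=\bar v^{-1/99}$. Then w.o.p.\ all blocks of $G$ have norm at most $12\Gamma$, and this remains true whenever one pair $h_{jk},h_{kj}$ is replaced by $x,x^*$ with $\|x\|\le\varepsilon_n$.
\end{lemma}
\begin{proof}
(a) We take $T=\emptyset$; the general case only adds an error $|T|/n$ when we average over $j$ below. Denote the maximum by $\Theta$. As $\Theta\le2/v$, we may restrict $z$ to a bounded part of $\cD$ that includes all heights $v\le1$. There $|s|\ge2c_0$ for some $c_0>0$.

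Fix $t\in(0,1)$. Condition on $G^{(j)}$ and suppose that its blocks have norm at most $2$. By \eqref{ward}, $n^{-1}\sum_l|G^{(j)}_{kl}|^2\le2n^{-0.01}$. Lemma \ref{freedman}, applied to real coordinates, shows that w.o.p., for all $l$ and $m$,
$$\Big|\sum_{k\le m}h_{jk}G^{(j)}_{kl}\Big|\le t,\qquad
\Big|\sum_k(\|h_{jk}\|^2-n^{-1})g_k^{(j)}\Big|\le t .$$
The terms with $k\ne l$ in $\epsilon_j$ add up to $2\sum_l\tau(U_lh_{lj})$, where $U_l=\sum_{k<l}h_{jk}G^{(j)}_{kl}$. The vector $n^{-1/2}(U_l)_l$ is a sum over $k$ of independent centred vectors of length at most $Cn^{-0.005}\|h_{jk}\|$. All moments of $\sum_k\|h_{jk}\|^2$ are bounded, since its terms are independent and at most $1$ and its mean is bounded. By the Marcinkiewicz--Zygmund inequality in Hilbert space, the length of the vector has $L^p$ norm at most $C_pn^{-0.005}$. Hence $n^{-1}\sum_l|U_l|^2\le n^{-0.005}$ w.o.p. Applying Lemma \ref{freedman} to $\sum_l\tau(U_lh_{lj})I(|U_l|\le t)$, we get $|\epsilon_j|\le Ct$ w.o.p.

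Consider the event that all blocks of $G$ and of every $G^{(j)}$ have norm at most $2$. On it, outside a set of probability $O(n^{-D})$, Lemma \ref{resolvent} gives $\|G_{jl}\|\le Ct$ for $j\ne l$, and $1+(z+s_n)g_j=O(t)$. Averaging over $j$ and using \eqref{stable} gives $\Lambda=O(\sqrt t)$, and then $\Theta\le C\sqrt t$. Choose $t$ so that this is at most $\min(\epsilon,c_0/2)$.

The event just considered is certain if $v\ge1$. By \eqref{minor} it also holds whenever $\Theta\le c_0$. Now descend from $v=1$ in steps of length at most $n^{-3}$. Each step changes $\Theta$ by at most $2/n$, so (a) follows by induction and a union bound.

(b) Let $\Gamma_x(v)$ be the largest block norm after the replacement. For $v\ge n^{-0.99}$, part (a) and the resolvent identity give $\Gamma_x\le2+8\varepsilon_n\Gamma_x$, so $\Gamma_x\le3$. By \eqref{ward}, the blocks of the square of the resolvent have norm at most $\Gamma_x/v$. Therefore $v\Gamma_x(v)$ is nondecreasing. For $1/(4n)\le v\le n^{-0.99}$ we obtain $\Gamma_x\le12n^{0.01}\le12\Gamma$.
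\end{proof}

Let $\tilde y_{jk}$ be independent copies of the $y_{jk}$, with expectation $\tilde\E$. Put
\begin{gather*}
P=1+zs_n+s_n^2=\Lambda(\Lambda+q),\qquad U=1+|\Lambda|/\rho,\\
K(z,w)=\frac1{n^2}\sum_{j\ne k}\tilde\E\,\tau(\tilde y_{jk}G_{kj}(z))\,\tau(\tilde y_{jk}G_{kj}(w)).
\end{gather*}
For $w$ comparable with $z$, the Cauchy--Schwarz inequality and \eqref{ward} give
\begin{equation}\label{Kbound}
|K(z,w)|+v|\partial_wK(z,w)|+\frac{|s_n'(z)|}n\le C\frac{\Im s_n(z)}{nv}\le\frac{C\rho}{nv}U .
\end{equation}

\begin{lemma}\label{loop}
Let $z_1,\dots,z_m$ be comparable with $z\in\cD_n$, where $m$ is fixed, and let $\xi_i=nv\Lambda(z_i)$. Let $\phi=\phi(\xi_1,\dots,\xi_m)$ be a polynomial with bounded degree and coefficients. Let $\phi^*$ be one plus the largest modulus of its derivatives of orders $0,\dots,3$ on the polydisc of radius $2\pi\kappa$ about $(\xi_i)$. Then
\begin{multline*}
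\Big|\E\Big[\Big(P+2K(z,z)-\frac{s_n'}n\Big)\phi\Big]+2v\sum_i\E\big[\partial_wK(z,z_i)\,\partial_i\phi\big]\Big|\\
\le\frac{C\rho}{nv}\,\bar v^{1/5}\,\E[U\phi^*].
\end{multline*}
\end{lemma}
\begin{proof}
We start from $1+zs_n=n^{-1}\sum_{j,k}\tau(h_{jk}G_{kj})$. For $j\ne k$, regard $f=G_{kj}\phi$ as a function of $h=h_{jk}$, and let $\tilde h=n^{-1/2}\tilde y_{jk}$. Expand both main terms below at $h=0$, and use $\|D^2f(0)\|\le\|D^2f(h)\|+\|h\|\sup\|D^3f\|$. By (i) and (ii),
\begin{equation}\label{stein}
\begin{split}
\E\tau(hf(h))={}&\E\tau(\tilde h\,Df(h)[\tilde h])\\
&+O\Big(n^{-3/2}\E\|D^2f(h)\|+n^{-2}\E\sup_{\|x\|\le\varepsilon_n}\|D^3f(x)\|\Big).
\end{split}
\end{equation}
The first derivatives are
$$DG_{kj}[x]=-G_{kj}xG_{kj}-g_jg_kx^*,\qquad D\xi_i[x]=-2v\,\tau\big(x\,(G(z_i)^2)_{kj}\big).$$
The identity $\tau(a^2)=2\tau(a)^2-\tau(aa^\#)$ gives
$$\tau\big((xG_{kj})^2\big)=2\tau(xG_{kj})^2-\|x\|^2\tau(G_{kj}G_{jk}).$$
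Hence $n^{-1}$ times the sum over $j\ne k$ of the first term on the right of \eqref{stein} is exactly
$$-\E\big[(s_n^2+2K(z,z)-s_n'/n)\phi\big]-2v\sum_i\E\big[\partial_wK(z,z_i)\partial_i\phi\big].$$

We estimate the errors on the event of Lemma \ref{entry}(b) for $z$ and the $z_i$. If $v\ge1$ the block bounds hold surely. If $v<1$, all quantities are bounded by powers of $n$, so the complement is negligible. By Lemma \ref{rank}, replacing $h$ by $x$ moves each $\xi_i$ by at most $2\pi\kappa$. Each term of $D^r\xi_i$ is $v$ times a product of one block of $G^2$ and $r-1$ blocks of $G$. So $\|D^r\xi_i\|\le C\Gamma^r$, and $\sup\|D^3f\|\le C\Gamma^4\phi^*$. Each term of $D^2G_{kj}$ contains $G_{jk}$ or $G_{kj}$. Thus
$$\|D^2f(h)\|\le C\Gamma^2\phi^*\Big(\|G_{kj}\|+v\sum_i\|(G(z_i)^2)_{kj}\|\Big).$$
By \eqref{ward}, the average over $j,k$ of the last bracket is at most $C(\rho U/nv)^{1/2}$. For $j=k$, a first order expansion gives $|\E\tau(h_{jj}G_{jj})\phi|\le C\Gamma^2\E\phi^*/n$. The total error is therefore at most
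$$C\Gamma^4\,\E\Big[\Big(\frac{\sqrt{\rho U}}{n\sqrt v}+\frac1n\Big)\phi^*\Big]\le\frac{C\rho}{nv}\,\Gamma^4\sqrt{\frac v\rho}\;\E[U\phi^*].$$
Finally $\Gamma^4\sqrt{v/\rho}\le\bar v^{1/4-4/99}\le\bar v^{1/5}$.
\end{proof}

\begin{lemma}\label{moments}
For every integer $r\ge1$ and $z\in\cD_n$ we have $\|nv\Lambda(z)\|_{2r}\le C_r$. There is $v_r>0$ such that for $v\le v_r$ this holds with $C_r=C\sqrt r$, where $C$ does not depend on $r$.
\end{lemma}
\begin{proof}
Put $\xi=nv\Lambda$ and $p=nvP/\rho=\xi\big(q/\rho+\xi/(nv\rho)\big)$. As a polynomial in $\xi$, it satisfies $|p'|\le2U$ and $|p''|\le2$. Apply Lemma \ref{loop} with $z_1=z$, $z_2=\bar z$ and $\phi=p^{r-1}\bar p^{\,r}$. Then $\phi^*\le C_r(|p|+U)^{2r-1}$, and \eqref{Kbound} yields
\begin{align*}
\E|p|^{2r}\le{}& C\E[U|p|^{2r-1}]+Cr\E[U^2|p|^{2r-2}]\\
&+C_r\bar v^{1/5}\E[U(|p|+U)^{2r-1}].
\end{align*}
By H\"older's inequality, $X=\|p\|_{2r}/\|U\|_{2r}$ satisfies
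$$X^{2r}\le CX^{2r-1}+CrX^{2r-2}+C_r\bar v^{1/5}(1+X)^{2r-1}.$$
So $X$ is bounded in terms of $r$, and $X\le C\sqrt r$ once $C_r\bar v^{1/5}\le4^{-r}$. By \eqref{stable}, $|p|\ge c|\xi|U$. Since $U$ is an increasing function of $|\xi|$, Chebyshev's association inequality gives $\|p\|_{2r}\ge c\|\xi\|_{2r}\|U\|_{2r}$. Hence $\|\xi\|_{2r}\le CX$.
\end{proof}

The next lemma shows that under (iv) the covariances of the entries have no effect on small scales. Let $B=\operatorname{diag}(B_1,\dots,B_n)$ be deterministic, with $B_j\in V_\beta$ and $\|B_j\|\le1$. Put $Y_j^T=\Pi\,(G^T(z)BG^T(w))_{jj}$. By \eqref{minor} and \eqref{quadratic},
\begin{equation}\label{recursion}
Y_j^T=g_j^T(z)g_j^T(w)\Big(B_j+\frac1n\sum_kR_{jk}Y_k^{Tj}+Z\Big),
\end{equation}
where $\E Z=0$ and $\E|Z|^2\le Cn^{-2}\E|G^{Tj}(z)BG^{Tj}(w)|^2$.

\begin{lemma}\label{isotropy}
Assume {\rm(iv)}. Let $w$ be comparable with $z\in\cD_n$, and let $v\le2$. Then
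$$A(z,w):=K(z,w)-\frac1{\beta n}\,\frac{s_n(z)-s_n(w)}{z-w}$$
satisfies $\E|A(z,w)|\le Cv^{1/30}\rho/(nv)$. For $w=z$ the quotient means $s_n'(z)$.
\end{lemma}
\begin{proof}
By \eqref{fierz}, with $B^{k,\mb e}_j=R_{jk}\mb e$,
\begin{equation}\label{Aform}
A=\frac1{4n^2}\sum_k\sum_{\mb e\in\cI_\beta}\tau\big(\mb e^*(G(z)B^{k,\mb e}G(w))_{kk}\big)-\frac1{\beta n^2}\sum_kg_k(z)g_k(w).
\end{equation}
The last term has $L^1$ norm at most $C\Gamma^2/n\le C\Gamma^2v^{1/2}\rho/(nv)$, which is small enough. We turn to the first term.

\emph{Step 1: $v\ge n^{-3/4}$.} Let $t_0=\lceil\log^2n\rceil$. For $t\le t_0$, let $a_t$ and $b_t$ be the suprema of $|\E Y_j^T|$ and $(\E|Y_j^T|^2)^{1/2}$. They are taken over $|T|=t$, $j\notin T$, all $B$, and the four pairs obtained from $(z,w)$ by conjugating either argument. We have
$$|G^T(z)BG^T(w)|^2=\frac{\tau\big(B^*\,\Im G^T(z)\,B\,\Im G^T(w)\big)}{\Im z\,\Im w},$$
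and $\tau(B_j^*X)=\tau(B_j^*\Pi X)$. Hence
\begin{equation}\label{HS}
\E|G^T(z)BG^T(w)|^2\le Cna_t/v^2\qquad(|T|=t).
\end{equation}
By \eqref{schur}, $g_j^T-s=sg_j^T(s_n^{Tj}-s+\epsilon_j^T)$. Lemmas \ref{resolvent} and \ref{moments} give $\|s_n^{Tj}-s\|_2\le Ct_0/(nv)$, and \eqref{quadratic} gives $\|\epsilon_j^T\|_2\le C(nv)^{-1/2}$. With Lemma \ref{entry}(a) we get $\|g_j^T-s\|_2\le C(nv)^{-1/2}$. The same lemma gives $|g_j^T(z)g_j^T(w)|\le1+\delta$ w.o.p. Since $(1+\delta)(1-2\delta)\le1-\delta$, it follows from \eqref{recursion} that
\begin{align}
b_t&\le C+(1-\delta)b_{t+1}+C\sqrt{a_{t+1}/(nv^2)},\label{brec}\\
a_t&\le C+(1-\delta)a_{t+1}+C(nv)^{-1/2}\Big(b_{t+1}+\sqrt{a_{t+1}/(nv^2)}\Big).\notag
\end{align}
For the second line we replaced $g_j^T(z)g_j^T(w)$ by $s(z)s(w)$ and used $\E Z=0$.

Put $\chi=n^{-2}v^{-3}$ and $d_t=a_t+C_0(nv)^{-1/2}b_t$, with $C_0$ a large constant. The two inequalities and Young's inequality give
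$$d_t\le C(1+\chi)+(1-\delta/2)d_{t+1}.$$
Both $a_t$ and $b_t$ are at most $Cv^{-2}$. Iteration therefore gives $a_t\le C(1+\chi)$ for $t\le t_0/2$. Iterating \eqref{brec} then gives $b_0\le C+C\sqrt{(1+\chi)/(nv^2)}$. So the first term of \eqref{Aform} has $L^1$ norm at most
$$\frac{Cb_0}n\le\frac{C\rho}{nv}\Big(\frac v\rho+\frac1{\sqrt n\rho}+\frac1{(nv)^{3/2}\rho}\Big)\le\frac{C\rho}{nv}\big(v^{1/2}+n^{-1/8}\big).$$
This suffices, because $n^{-1}\le4v$.

\emph{Step 2: $v<n^{-3/4}$.} Now $\rho\ge n^{-1/4}$. Move $z$ and $w$ vertically away from the real axis, to points $z_1$ and $w_1$ at distance $n^{-2/3}$ from it. Then $\rho(z_1)\le C\rho$. Step 1 applies to $(z_1,w_1)$ with $\chi=1$. By \eqref{HS}, the variable $\Theta_B=n^{-4/3}\|G(z_1)BG(w_1)\|$ satisfies $\|\Theta_B\|_2\le Cn^{-1/6}$.

Let $p_k$ and $\hat p_k\le p_k$ be the norms of the $k$th block rows of $G(z)$ and $G(z_1)$. The block columns of $G(w)$ and $G(w_1)$ have comparable norms. We have
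\begin{align*}
G(z)BG(w)={}&(z-z_1)(w-w_1)\,G(z)G(z_1)BG(w_1)G(w)\\
&+G(z_1)BG(w)+G(z)BG(w_1)-G(z_1)BG(w_1),
\end{align*}
so $\|(G(z)BG(w))_{kk}\|\le C(\Theta_Bp_k^2+p_k\hat p_k)$. By \eqref{ward} and Lemmas \ref{entry}(b) and \ref{moments}, the averages over $k$ of $\E p_k^2$, $\E\hat p_k^2$ and $\E p_k^4$ are at most $C\rho/v$, $C\rho n^{2/3}$ and $C\Gamma\rho/v^2$. By the Cauchy--Schwarz inequality, the first term of \eqref{Aform} has $L^1$ norm at most
$$\frac{C\rho}{nv}\Big(n^{-1/6}\sqrt{\Gamma/\rho}+\sqrt{vn^{2/3}}\Big)\le\frac{C\rho}{nv}\,\Gamma^{1/2}n^{-1/24}\le\frac{C\rho}{nv}\,v^{1/30}.\qedhere$$
\end{proof}

Under (iv), define
\begin{align*}
\Phi_n(z)={}&-\frac\alpha2\log(1-s^2)+\frac{\sigma_n^2-2/\beta}2s^2+\frac{\mu_n-1-2/\beta}4s^4\\
&+\frac14\sum_{k\ge3}\frac{\tr\cR^k}ks^{2k}.
\end{align*}
Since $s(-2\cos\theta+i0)=e^{i\theta}$, we have $\Im\Phi_n(x+i0)=\pi\Psi_n(x)$ for $|x|<2$.

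\begin{lemma}\label{mean}
Assume {\rm(iv)}, and put $\Delta_n=n\E\Lambda-\Phi_n'$. Uniformly in $|u|\le2$:
\begin{itemize}
\item[(a)] $|\Delta_n(z)|\le C(nv^2\rho)^{-1}+Cv^{-29/30}$ if $v\le2$ and $nv\rho\ge4$;
\item[(b)] $|\Delta_n(z)|\le Cv^{-3}$ if $v\ge2$;
\item[(c)] $\Delta_n(z)\to0$ for each fixed $v>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The disc of radius $v/2$ about $z$ lies in $\cD_n$. So Lemma \ref{moments} and Cauchy's formula give $\E|\Lambda|^2+\E|\Lambda'|/n\le C(nv)^{-2}$. Lemma \ref{loop} with $\phi=1$ and Lemma \ref{isotropy} now give
$$q\,\E\Lambda+\alpha s'/n=O\big((nv)^{-2}+v^{1/30}\rho/(nv)\big).$$
The logarithmic term of $\Phi_n$ has derivative $-\alpha s'/q$. The rest has derivative $O(|s'|)=O(v^{-1/2})$. This proves (a).

(b) Put $b_j=-(z+\E s_n^{(j)})^{-1}$ and $\gamma_j=\epsilon_j+s_n^{(j)}-\E s_n^{(j)}$. Then $g_j=b_j+b_j\gamma_jg_j$ and $\E\gamma_j=0$. Hence
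\begin{equation}\label{second}
\E g_j-s=b_js\,(\E s_n^{(j)}-s)+b_j^2\,\E[\gamma_j^2g_j].
\end{equation}
Here $|b_j|,|s|,|g_j|\le1/v$. For $v$ bounded below, Lemma \ref{moments} and \eqref{quadratic} give $\|s_n^{(j)}-s\|_2\le C/(nv)$ and $\E|\gamma_j|^2\le C/n$. Thus $n|\E\Lambda|\le Cv^{-3}$. For $v\ge2$ also $|\Phi_n'|\le C|ss'|\le Cv^{-3}$.

(c) Fix $v$. By Lemma \ref{entry}(a) and Cauchy's formula, $g_j^T\to s$ and $(g_j^T)'\to s'$ in $L^2$, uniformly for bounded $|T|$. So $n\E(s_n-s_n^{(j)})=s'/s+o(1)$. Lemma \ref{entry}(a) also gives $\E[\gamma_j^2g_j]=s\E\epsilon_j^2+o(1/n)$. Summing \eqref{second} over $j$ and solving for $\E\Lambda$, we get
\begin{equation}\label{solved}
n\E\Lambda=ss'\Big(\sum_j\E\epsilon_j^2-1-s'\Big)+o(1).
\end{equation}
In the decomposition
$$\epsilon_j=-\tau(h_{jj})+\sum_k(\|h_{jk}\|^2-n^{-1})g_k^{(j)}+2\sum_{k<l}\tau(h_{lj}h_{jk}G^{(j)}_{kl}),$$
the product of two distinct summands has mean zero. The first two parts contribute $\sigma_n^2+(\mu_n-1)s^2+o(1)$ to $\sum_j\E\epsilon_j^2$. By \eqref{fierz} with $y=y_{lj}y_{jk}$, the third part contributes
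\begin{equation}\label{third}
\frac2{n^2}\sum_{j,k,l\text{ distinct}}\E\Big[\frac1\beta\tau(G^{(j)}_{kl}G^{(j)}_{lk})+\frac14\sum_{\mb e\in\cI_\beta}\tau\big(\mb e^*G^{(j)}_{kl}(R_{lj}R_{jk}\mb e)G^{(j)}_{lk}\big)\Big].
\end{equation}
For the first term in the bracket, $\sum_{l\ne k}\E\tau(G^{(j)}_{kl}G^{(j)}_{lk})=s'-s^2+o(1)$. For the second, take $w=z$ in \eqref{recursion}. For bounded $|T|$, and uniformly in $B$,
$$\E Y_k^T=s^2\Big(B_k+\frac1n\sum_lR_{kl}\E Y_l^{Tk}\Big)+o(1).$$
After a fixed number $m$ of iterations, the remainder is at most $C(1-2\delta)^m$, and restoring the omitted indices costs $O(1/n)$. Letting $n\to\infty$ and then $m\to\infty$ gives
$$\E Y_k^{(j)}=\sum_{m\ge0}s^{2m+2}(\cR^mB)_k+o(1).$$
Use this with $B_l=R_{lj}R_{jk}\mb e$. The restriction $l\ne k$ in \eqref{third} removes the term $m=0$. So \eqref{third} equals
$$\frac2\beta(s'-s^2)+\frac12\sum_{k\ge3}s^{2k-2}\tr\cR^k+o(1).$$
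Substituting in \eqref{solved} and using $(1-s^2)^{-1}=1+s'$, we obtain $n\E\Lambda=\Phi_n'+o(1)$.
\end{proof}

It remains to study the scale of the eigenvalue spacing near a point $x_n$. There are two cases:
\begin{itemize}
\item[(B)] $|x_n|<2$ and $n(4-x_n^2)^{3/2}\to\infty$; put $\ell=2n^{-1}(4-x_n^2)^{-1/2}$ and $Q(\zeta)=i$.
\item[(E)] $x_n=2$; put $\ell=n^{-2/3}$ and $Q(\zeta)=\sqrt\zeta$.
\end{itemize}
For $\zeta\in\mathbb C^+$ and $z=x_n+\ell\zeta$, let
$$Q_n(\zeta)=\tfrac12n\ell q(z),\qquad L_n(\zeta)=n\ell\Lambda(z),\qquad H_n=Q_n+L_n.$$
Then $Q_n\to Q$ locally uniformly, and $H_n(\zeta)=n\ell(s_n(z)+z/2)$ has positive imaginary part. We extend these functions to the lower half-plane by conjugation.

\begin{lemma}\label{micro}
Assume {\rm(iv)}. In case {\rm(B)}, $\E H_n\to i$ on $\mathbb C^+$. In case {\rm(E)}, $\E H_n$ converges on $\mathbb C^+$ to a function that depends only on $\beta$.
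\end{lemma}
\begin{proof}
Let $\Omega=\{\Im\zeta>\max(1,|\Re\zeta|)\}$, and let $\Omega^*$ be its mirror image in the real axis. Since $nv\rho=2|Q_n(\zeta)|\Im\zeta$, each compact subset of $\Omega$ is mapped into $\cD_n$ for large $n$. By Lemma \ref{moments} and Cauchy's formula, the supremum of $|L_n|$ on such a set has bounded moments. By Montel's theorem, every subsequence has a further subsequence along which $L_n$ converges in law, with all moments, to a random holomorphic function $L$ on $\Omega$. As $\ell\to0$, the second part of Lemma \ref{moments} gives
\begin{equation}\label{Lbound}
\|L(\zeta)\|_k\le C\sqrt k/\Im\zeta\qquad(k\ge1,\ \zeta\in\Omega).
\end{equation}
Put $H=Q+L$. By Lemma \ref{herglotz} it is enough to identify $\E H$ on $\Omega$.

Let $\zeta\in\Omega$ and $\zeta_2,\dots,\zeta_k\in\Omega\cup\Omega^*$. Apply Lemma \ref{loop} with $\phi=\prod_{i\ge2}L_n(\zeta_i)$, and multiply by $(n\ell)^2$. The factor $(n\ell)^2\rho/(nv)$ is bounded and $v\to0$, so the error vanishes. By Lemma \ref{isotropy}, $(n\ell)^2A\to0$ in $L^1$, locally uniformly. It is bounded by $CU$, so it tends to zero in every $L^p$. By Cauchy's formula so does its derivative in $\zeta_i$. Since $n\ell^2\to0$, we obtain
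\begin{equation}\label{limitloop}
\begin{split}
&\E\Big[(2QL+L^2+\alpha H')(\zeta)\prod_{i\ge2}L(\zeta_i)\Big]\\
&\qquad+\frac2\beta\sum_{i\ge2}\E\Big[\partial_{\zeta_i}\frac{H(\zeta)-H(\zeta_i)}{\zeta-\zeta_i}\prod_{l\ge2,\ l\ne i}L(\zeta_l)\Big]=0 .
\end{split}
\end{equation}

\emph{Case {\rm(B)}.} Take $k=2$, $\zeta=iy$ and $\zeta_2=w$. Multiply by $y$ and let $y\to\infty$. By \eqref{Lbound} and Cauchy's formula, $L(iy)^2$ and $L'(iy)$ are $O(y^{-2})$ in $L^2$. Hence
$$\E[yL(iy)L(w)]\to-\beta^{-1}\E L'(w)\qquad(w\in\Omega\cup\Omega^*).$$
The variables $yL(iy)$ are bounded in $L^2$, so they converge weakly along some $y_m\to\infty$, say to $\xi$. Thus $\E[\xi L(w)]=-\beta^{-1}\E L'(w)$. Taking $w=-iy_m$ gives
$$\E\big[\xi\,\overline{y_mL(iy_m)}\big]=O(1/y_m).$$
The left side tends to $\E|\xi|^2$, so $\xi=0$. Therefore $\E L$ is constant on $\Omega$, and it vanishes by \eqref{Lbound}.

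\emph{Case {\rm(E)}.} Let $L$ and $\tilde L$ be two limits, possibly arising from different ensembles with the same $\beta$. Fix $y\ge1$, and put $\lambda=y^{3/2}$ and $Q_0(t)=\sqrt{8i+t}$. For $|t|\le4$ write
$$f(t)=yL\big(y(8i+t)\big)=\sum_{r\ge0}a_rt^r.$$
Then $\|a_r\|_k\le C\sqrt k$, uniformly in $r$ and $y$. Equation \eqref{limitloop} holds in the variables $t,t_i$ with $L,Q$ replaced by $f,\lambda Q_0$. Let $X=\prod_{i\ge2}f(t_i)$, and let $X_i$ be this product without its $i$th factor. Dividing by $2\lambda Q_0(t)$, we get
\begin{align}
-\E[f(t)X]={}&\frac1{2\lambda Q_0(t)}\,\E\Big[(f^2+\alpha f')(t)X+\frac2\beta\sum_i\partial_{t_i}\frac{f(t)-f(t_i)}{t-t_i}X_i\Big]\notag\\
&+\frac{\alpha Q_0'(t)}{2Q_0(t)}\E X+\frac1{\beta Q_0(t)}\sum_i\partial_{t_i}\frac{Q_0(t)-Q_0(t_i)}{t-t_i}\,\E X_i.\label{scaled}
\end{align}

For $\mb r=(r_1,\dots,r_k)$ put $D(\mb r)=\E\prod a_{r_i}-\E\prod\tilde a_{r_i}$, so that $D(\emptyset)=0$. Call $k$ the length of $\mb r$ and $\sum(r_i+1)$ its weight. Let $d_W$ be the maximum of $|D(\mb r)|/(k!\,C_0^k)$ over all $\mb r$ of weight at most $W$. If the constant $C_0$ is large, then $d_W\le2$ for every $W$.

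Let $\mb r$ have weight at most $W$, and order it so that $r_1$ is its smallest entry. Then $(r_1+1)k\le W$. Take the coefficient of $t^{r_1}\prod_{i\ge2}t_i^{r_i}$ in \eqref{scaled}, and subtract the same identity for $\tilde L$. The Taylor coefficients of the functions built from $Q_0$ are absolutely summable. The coefficient of $t^rt_i^{r_i}$ in $\partial_{t_i}\frac{f(t)-f(t_i)}{t-t_i}$ is $(r_i+1)a_{r+r_i+2}$. So $D(\mb r)$ is a linear combination of values of $D$ of the following kinds:
$$\begin{array}{c|c|c}
\text{length}&\text{weight at most}&\text{sum of moduli of coefficients at most}\\\hline
k+1&W+1&C(r_1+1)/\lambda\\
k\text{ or }k-1&W+1&CW/\lambda\\
k-1&W&C\\
k-2&W&C(k-1)
\end{array}$$
Since $(r_1+1)(k+1)\le2W$, it follows that
$$d_W\le CC_0W\lambda^{-1}d_{W+1}+CC_0^{-1}d_W.$$
Fixing $C_0$ large gives $d_W\le C_1W\lambda^{-1}d_{W+1}$. Iterating over $W\le\lambda/(eC_1)$, we get $d_1\le Ce^{-c\lambda}$. In particular
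\begin{equation}\label{decay}
|\E H(8iy)-\E\tilde H(8iy)|\le Ce^{-cy^{3/2}}.
\end{equation}

By Lemma \ref{herglotz}, $\E H$ and $\E\tilde H$ extend to $\mathbb C^+$, and
$$\varphi(\zeta)=(\zeta+i)^{-2}(\E H-\E\tilde H)(\zeta+i)$$
is bounded on the closed upper half-plane. For every $a>0$, the function $e^{-ia\zeta}\varphi(\zeta)$ has exponential type. It is bounded on the real axis and, by \eqref{decay}, on the positive imaginary axis. The Phragm\'en--Lindel\"of principle shows that it is bounded in both quadrants. It is then bounded by $\sup_{\mathbb R}|\varphi|$. Letting $a\to\infty$ gives $\varphi=0$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{general}}

\begin{proof}[Proof of Theorem \ref{truncated}]
The function
$$\omega(t)=\frac\pi2-\pi I(t\le0)-\arctan t-\frac t{1+t^2}$$
is continuous except at $0$, and $|\omega(t)|\le C(1+|t|)^{-3}$. For $v_0>0$ we have
$$\int_{v_0}^\infty\Re\frac1{\lambda-x-iv}\,dv=\arctan\frac{\lambda-x}{v_0}.$$
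Integrating the definition of $\omega$ against $F_n-F$ therefore gives
\begin{equation}\label{inversion}
\begin{split}
-\pi\big(F_n(x)-F(x)\big)={}&\int_{v_0}^\infty\Re\Lambda(x+iv)\,dv+v_0\Re\Lambda(x+iv_0)\\
&+\int\omega\Big(\frac{\lambda-x}{v_0}\Big)\,d(F_n-F)(\lambda).
\end{split}
\end{equation}

\emph{Step 1: the bounds without {\rm(iv)}.} Let $|x|\le2$, and choose $v_0$ with $nv_0\rho(x+iv_0)=1$. The last two terms of \eqref{inversion} are bounded by $Cv_0(\rho+|\Lambda|)(x+iv_0)$, whose $L^p$ norm is $O(1/n)$ by Lemma \ref{moments}. The same lemma bounds the integral over $[v_0,n^2]$ by $C_pn^{-1}\log n$ in $L^p$. For $v\ge n^2$ we use $\|\mb W_n\|\le n$, which gives $|\Lambda|\le Cnv^{-2}$. Thus
$$\sup_{|x|\le2}\|F_n(x)-F(x)\|_p\le C_pn^{-1}\log n .$$
Monotonicity extends this to all $x$, and the bound for $\E F_n$ follows. For the almost sure bound, apply Markov's inequality with large $p$ on a grid of mesh $1/n$ in $[-2,2]$. Then use monotonicity and the Borel--Cantelli lemma.

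\emph{Step 2: the limit of \eqref{inversion}.} From now on assume (iv), and let $x_n$ be as in (B) or (E). The measure $\nu_n$ attached to $\E H_n$ by Lemma \ref{herglotz} is the image of $n\,d\E F_n$ under $\lambda\mapsto(\lambda-x_n)/\ell$. By Lemma \ref{micro} it converges vaguely to a measure $\nu$. In case (B), $\nu(dt)=dt/\pi$. In case (E), $\nu$ depends only on $\beta$. Applying this to the Gaussian ensemble, truncated by Lemma \ref{truncation}, we see from Lemma \ref{gauss} that
\begin{equation}\label{nu}
\nu((a,b])=N_\beta(a)-N_\beta(b).
\end{equation}
In both cases $\nu$ has no atoms.

Fix $y\ge4$. Take $x=x_n$ and $v_0=y\ell$ in \eqref{inversion}, take expectations and multiply by $n$. Apply Lemma \ref{herglotz} to $\E H_n$ and to $Q_n$. By the decay of $\omega$, the sum of the last two terms converges to a number $b(y)$. In case (B), $b(y)=0$. In case (E), $b(y)$ depends only on $\beta$ and $y$.

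For $v\ge y\ell$ we have $n\ell\rho(x_n+iv)\ge2|Q_n(i)|\ge1$. So Lemma \ref{mean} gives
$$|\Delta_n(x_n+iv)|\le C\ell v^{-2}+C\min(v^{-29/30},v^{-3}).$$
By Lemma \ref{mean}(c) and dominated convergence,
$$\limsup_n\int_{y\ell}^\infty|\Delta_n(x_n+iv)|\,dv\le C/y.$$
Also $\Re\int_{y\ell}^\infty\Phi_n'(x_n+iv)dv=-\Im\Phi_n(x_n+iy\ell)$. Altogether,
\begin{equation}\label{key}
\limsup_n\big|\pi n\big(\E F_n(x_n)-F(x_n)\big)-\Im\Phi_n(x_n+iy\ell)+b(y)\big|\le C/y .
\end{equation}

\emph{Step 3: case {\rm(B)}.} On the segment from $x_n$ to $x_n+iy\ell$ we have $|\Phi_n'|\le C/(4-x_n^2)=o(1/\ell)$. Hence $\Im\Phi_n(x_n+iy\ell)=\pi\Psi_n(x_n)+o(1)$. Letting $y\to\infty$ in \eqref{key} gives
\begin{equation}\label{bulk}
n\big(\E F_n(x_n)-F(x_n)\big)-\Psi_n(x_n)\to0 .
\end{equation}

\emph{Step 4: case {\rm(E)}.} At $2+iy\ell$ we have $s\to-1$ and $\arg(1-s^2)\to\pi/4$, so $\Im\Phi_n\to-\alpha\pi/8$. By \eqref{key}, every limit point of $n(1-\E F_n(2))$ lies within $C/y$ of a number depending only on $\beta$ and $y$. Since $y$ is arbitrary, all these limit points coincide, for all ensembles under consideration. By Lemmas \ref{gauss} and \ref{truncation} their value is $N_\beta(0)$. With \eqref{nu}, this gives
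$$n\big(1-\E F_n(2+tn^{-2/3})\big)\to N_\beta(t)\qquad(t\in\mathbb R).$$
The functions on the left are nonnegative and nonincreasing. The limit is continuous and vanishes at $+\infty$. So the convergence is uniform on each half-line $[t_0,\infty)$. On such a half-line $n(1-F(2+tn^{-2/3}))$ converges uniformly to $\frac2{3\pi}\max(-t,0)^{3/2}$. Therefore
\begin{equation}\label{edge}
\sup_{t\ge t_0}\big|n(\E F_n-F)(2+tn^{-2/3})+\cE_\beta(t)\big|\to0 .
\end{equation}

\emph{Step 5: uniformity.} The main term in \eqref{expansion} is continuous and odd in $x$, and it is the same for $\mb W_n$ and $-\mb W_n$. It is thus enough to prove \eqref{expansion} along an arbitrary sequence $x_n\ge-1$. Put $t_n=n^{2/3}(x_n-2)$. After passing to a subsequence, either $t_n\to-\infty$ or $t_n$ is bounded below. In the first case both edge terms tend to $\alpha/4$ and cancel, so \eqref{bulk} applies. In the second case $\Psi_n(x_n)\to-\alpha/4$, which cancels the first edge term, so \eqref{edge} applies. This proves \eqref{expansion}.

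For $|x|\le2-n^{-1/3}$ the right side of \eqref{expansion} is $\Psi_n(x)+o(1)$. For the remaining $x$ its modulus is $|\cE_\beta(n^{2/3}(|x|-2))|+o(1)$, while $|\Psi_n(x)|=|\alpha|/4+o(1)\le c_\beta+o(1)$. Taking suprema gives \eqref{constant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\mb W_n$ from the second part of Lemma \ref{truncation}. Then $n\|\E F_n^s-\E F_n^w\|_d\le2\E Z_n\to0$, and the two functions $\Psi_n$ differ by $o(1)$ uniformly. The theorem follows from Theorem \ref{truncated}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take $\mb W_n$ from the first part of Lemma \ref{truncation}. Then $\E Z_n=O(\log n)$. Also $\E e^{Z_n}\le e^{2\E Z_n}\le n^C$, so $Z_n=O(\log n)$ almost surely by the Borel--Cantelli lemma. Both bounds now pass from $\mb W_n$ to $\mb S_n$.
\end{proof}

\end{document}
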